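\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pad}{p_{\mathrm{ad}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Beating the natural estimator of the drift of fractional Brownian motion with probability close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask with what probability, guaranteed for every drift, an estimator can be strictly closer to the drift of a fractional Brownian motion than the observed path is. For a finite-dimensional normal mean the answer is $\frac12$. For square integrable drifts, the probability can be made arbitrarily close to one if and only if $H\le\frac12$, and an explicit superefficient James-Stein type estimator achieves this. Adapted estimators achieve it if and only if $H<\frac12$. We also solve both problems on every H\"older class.
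\end{abstract}

\section{Introduction}

Let $H\in(0,1)$ and $d\ge1$, and let $B=(B_t)_{t\in[0,1]}$ be a $d$-dimensional fractional Brownian motion (fBm). Its components are independent centred Gaussian processes with covariance
\[E(B^i_sB^i_t)=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).\]
By self-similarity, nothing is lost in taking the horizon equal to $1$. Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the scalar product and norm of $L^2=L^2([0,1];\mathbb R^d)$. We observe
\[X=\theta+B,\]
where the drift $\theta\in L^2$ is deterministic and unknown, and we denote the law of $X$ by $P_\theta$.

An estimator is a Borel map $\delta:L^2\to L^2$. It is \emph{adapted} if, for every $t$, the restriction of $\delta(x)$ to $[0,t]$ depends only on that of $x$. The \emph{gain} of $\delta(X)=X-g(X)$ over the natural estimator $X$ is
\begin{equation}\label{gain}
G_\theta=\|X-\theta\|^2-\|\delta(X)-\theta\|^2=2\ip gB-\|g\|^2 .
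\end{equation}
Thus $E_\theta G_\theta$ is the reduction in quadratic risk.

For a normal mean in dimension at least three, Stein \cite{S56} and James and Stein \cite{JS} found estimators with $E_\theta G_\theta>0$ for all $\theta$. Extensions to Gaussian processes are due to Berger and Wolpert \cite{BW} and to Privault and R\'eveillac \cite{PR}; see \cite{MPT} for Sobolev losses. Es-Sebaiy, Ouassou and Ouknine \cite{EOO} studied fBm with $H<\frac12$, for drifts in the space $M$ of Cameron-Martin functions with a square integrable derivative. They showed that $X$ is efficient among unbiased adapted estimators, and that for $d\ge3$ it is dominated by shrinking $X_t$ at each time.

These results compare average losses. Since only one path is observed, it is natural to ask \emph{how sure one can be of having improved on it}. For a class $\Theta$ of drifts, put
\[p(\Theta)=\sup_\delta\ \inf_{\theta\in\Theta}P_\theta(G_\theta>0),\]
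and define $\pad(\Theta)$ in the same way with adapted estimators. The probability appearing here is Pitman's measure of closeness \cite{P}. In finite dimension, Sen, Kubokawa and Saleh \cite{SKS} proved that it is at least $\frac12$ for suitable James-Stein rules, and no estimator can guarantee more (see the remark after Theorem \ref{t3}). Trippe, Deshpande and Broderick \cite{TDB} use confidence bounds on the gain to build estimators which rarely lose, by returning the default estimate when the bound is inconclusive. We require a strict gain for every drift. To our knowledge this question has not been studied for Gaussian processes.

The answer, in every dimension $d$, is as follows.
\[
\begin{array}{c|ccc}
 & H<\frac12 & H=\frac12 & H>\frac12\\[2pt]\hline
p(L^2) & 1 & 1 & 1/2\\
\pad(L^2) & 1 & 1/2 & 1/2
\end{array}
\]
So the hypothesis $H<\frac12$ of \cite{EOO} is exactly the condition for $\pad(L^2)=1$. More generally, let $\Theta_0=L^2$ and, for $0<\alpha\le1$, let $\Theta_\alpha$ be the space of all $\alpha$-H\"older functions vanishing at $0$, with no bound on the norm. Then $p(\Theta_\alpha)$ equals $1$ if $\alpha\ge H-\frac12$, and $\frac12$ otherwise. The same holds for $\pad(\Theta_\alpha)$, except at $H=\frac12$, where the threshold jumps from $0$ to $\frac12$.

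In Section 3, we construct a James-Stein type estimator which has smaller risk than $X$ and beats it with probability at least $1-\varepsilon$. On the Cameron-Martin space its risk reduction is of order $(\log\frac1\varepsilon)^{-2H}$, and we show that this order is the best possible. We then treat the case $\alpha<H-\frac12$.

In Section 4, we construct the adapted estimators and prove that Brownian motion is an exception.

\section{Preliminaries}

We collect the known facts that will be used. The standard normal density on $\mathbb R^k$ is denoted by $\varphi_k$, and $\varphi=\varphi_1$.

The Riemann-Liouville integrals
\[I^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds,\qquad\beta>0,\]
satisfy $I^\beta I^{\beta'}=I^{\beta+\beta'}$, and by \cite[\S13]{SKM},
\begin{equation}\label{holder}
\Theta_\alpha\subset I^\beta(L^2)\qquad\text{for }0<\beta<\alpha\le1 .
\end{equation}
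For $0<\beta<\frac12$, the Hardy-Littlewood theorem \cite[\S3]{SKM} states that $I^\beta$ is bounded from $L^q$ to $L^2$, where $1/q=\frac12+\beta$. Hence, by H\"older's inequality,
\begin{equation}\label{HL}
\|I^\beta f\|\le C_\beta\,h^\beta\|f\|\quad\text{if $f$ vanishes outside an interval of length $h$.}
\end{equation}

The covariance operator of $B$ has an orthonormal basis of eigenfunctions $(e_j)_{j\ge1}$, with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots>0$. By \cite{Br}, there are $\kappa,\kappa'>0$ depending on $H$ and $d$ such that
\begin{equation}\label{eig}
\kappa j^{-2H-1}\le\sigma_j^2\le\kappa'j^{-2H-1}.
\end{equation}
We write
\[Y_j=\ip X{e_j}/\sigma_j=\mu_j+Z_j,\qquad \mu_j=\ip\theta{e_j}/\sigma_j,\]
so that the $Z_j$ are independent standard normal variables.

The Cameron-Martin space of $B$ is $\mathcal H_H=I^{H+1/2}(L^2)$, see \cite{DU}. It contains $C_c^\infty(0,1)$, and its norm is given by $\|\theta\|_{\mathcal H_H}^2=\sum\mu_j^2$. For $\theta\in\mathcal H_H$, the laws $P_\theta$ and $P_0$ are equivalent, and their total variation distance is at most $\|\theta\|_{\mathcal H_H}$.

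Finally, if $d=1$ and $\int f=0$, the spectral representation of fBm gives
\begin{equation}\label{spec}
\Var\ip Bf=c_H\int_{\mathbb R}|\hat f(\omega)|^2|\omega|^{-2H-1}d\omega .
\end{equation}

\section{James-Stein type estimators and bounds on the gain}

Let $\mathcal S=\{\theta\in L^2:\sum\mu_j^2/j^2<\infty\}$. This space always contains $\mathcal H_H$, hence $M$. By (\ref{eig}),
\[\mathcal S=L^2\qquad\text{if }H\le\tfrac12 .\]
Fix an integer $n\ge9$. For $j\ge n$, put
\[c_j=\frac nj,\qquad V=\sum_{j\ge n}c_j^2Y_j^2,\qquad N=n\,e^{3+3V/n},\qquad \eta_j=\kappa\max(j,N)^{-2H-1},\]
with $\eta_j=0$ if $V=\infty$. As in \cite{BW}, we shrink the Karhunen-Lo\`eve coefficients:
\begin{equation}\label{est}
\delta_n(X)=X-\sum_{j\ge n}\frac{c_j\eta_j}{\sigma_j^2}\ip X{e_j}e_j .
\end{equation}
Since $\eta_j\le\sigma_j^2$, all the shrinkage factors lie in $[0,1]$. We have not tried to optimize the numerical constants.

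\begin{theorem}\label{t1}
For every $\theta\in\mathcal S$, we have $\eta_n>0$ a.s., and the gain of $\delta_n$ satisfies
\[P_\theta(G_\theta\ge n\eta_n)\ge1-e^{-n}\qquad\text{and}\qquad E_\theta G_\theta\ge6nE_\theta\eta_n>0 .\]
If $\theta\in\mathcal H_H$ and $n\ge\|\theta\|^2_{\mathcal H_H}$, then $E_\theta G_\theta\ge c\,n^{-2H}$, where $c=c(H,d)>0$.
\end{theorem}

\begin{proof}
We have $E_\theta V=\sum_{j\ge n}c_j^2(1+\mu_j^2)<\infty$, so $\eta_n>0$ a.s. From (\ref{gain}) and $\eta_j\le\sigma_j^2$,
\begin{equation}\label{low}
G_\theta\ge\sum_{j\ge n}\eta_j\left(2c_jY_jZ_j-c_j^2Y_j^2\right).
\end{equation}
The absolute values of the terms add up to at most $2\|X\|\|B\|+\|X\|^2$, which is integrable. Moreover,
\begin{equation}\label{harm}
\sum_{j=n}^kc_j\ge n\log\frac{k+1}n\ge3n+3V\qquad\text{for }k\ge\lfloor N\rfloor .
\end{equation}

For $c\ge0$, $Z$ standard normal and $Y=\mu+Z$, a change of variable (the simplest case of Ramer's formula \cite{Ra}) gives
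\[E\,e^{-cYZ-c^2Y^2/2}=\int_{\mathbb R}\varphi\big(z+c(\mu+z)\big)dz=\frac1{1+c},\]
whatever the value of $\mu$. Therefore
\[\prod_{j=n}^k(1+c_j)\,e^{-c_jY_jZ_j-c_j^2Y_j^2/2},\qquad k\ge n,\]
is a positive martingale with mean one. By Ville's maximal inequality, it stays below $e^n$ with probability at least $1-e^{-n}$. On this event, since $2\log(1+c_j)\ge c_j$, we have for all $k\ge n$
\[D_k:=\sum_{j=n}^k\left(2c_jY_jZ_j-c_j^2Y_j^2\right)\ge\sum_{j=n}^kc_j-2V-2n .\]
By (\ref{harm}), $D_k\ge n$ for $k\ge\lfloor N\rfloor$. The sequence $(\eta_j)$ is nonincreasing, and constant for $j\le\lfloor N\rfloor$. So, for $K>N$, the partial sum of (\ref{low}) up to $K$ equals
\[\sum_{k=\lfloor N\rfloor}^{K-1}(\eta_k-\eta_{k+1})D_k+\eta_KD_K\ge n\eta_n .\]
This proves the first assertion.

As a function of $V$, $\eta_j$ is bounded and Lipschitz, with $|\eta_j'|\le9\eta_j/n\le\eta_n$. Stein's integration by parts \cite{S81} in the variable $Y_j$ yields
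\[E_\theta(\eta_jY_jZ_j)\ge E_\theta\left(\eta_j-2\eta_nc_j^2Y_j^2\right).\]
Combining this with (\ref{low}), (\ref{harm}) and $c_j\le1$, we get
\[E_\theta G_\theta\ge E_\theta\Big(2\sum_{j\ge n}c_j\eta_j-5\eta_nV\Big)\ge E_\theta\big(\eta_n(6n+V)\big).\]
Finally, if $\sum\mu_j^2\le n$, then $E_\theta V\le3n$, and Jensen's inequality gives $E_\theta\eta_n\ge\kappa(ne^{12})^{-2H-1}$.
\end{proof}

The order $n^{-2H}$ cannot be improved, even if ties are counted as successes.

\begin{theorem}\label{t2}
Let $n\ge1$, and let $\delta$ be any estimator with $P_\theta(G_\theta<0)\le e^{-n}$ for all $\theta\in\mathcal H_H$. Then $E_\theta G_\theta\le Cn^{-2H}$ for all $\theta\in\mathcal H_H$, where $C=C(H,d)$.
\end{theorem}

\begin{proof}
Replacing $\delta$ by $\delta(\cdot+\theta)-\theta$, it suffices to bound $E_0G_0$. Since $G_0\le\|X\|^2$, we may assume that $k=\lfloor n/20\rfloor\ge1$. Put
\[Y=(Y_1,\dots,Y_k),\qquad X^\perp=\sum_{j>k}\ip X{e_j}e_j,\qquad A=\{G_0>2\|X^\perp\|^2\}.\]
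The event $A$ is determined by $X$.

Draw $\theta=\sum_{j\le k}\sigma_j\mu_je_j$ at random, with $\mu$ standard normal in $\mathbb R^k$ and independent of $B$. Let $\zeta=2Y-\mu$ and $\tilde\zeta=\sum_{j\le k}\sigma_j\zeta_je_j$. Then $2X-\theta=\tilde\zeta+2X^\perp$, so
\[G_0+G_\theta=2\ip g{\tilde\zeta}+4\ip g{X^\perp}-2\|g\|^2\le2\ip g{\tilde\zeta}+2\|X^\perp\|^2 .\]
Hence $G_\theta<0$ on $A\cap\{\ip g{\tilde\zeta}\le0\}$. The density of $(X,\zeta)$ with respect to $P_0\otimes d\zeta$ is
\[\frac{\varphi_k(2Y-\zeta)\,\varphi_k(\zeta-Y)}{\varphi_k(Y)}\ge(2\pi)^{-k/2}e^{-9|Y|^2/2-2|\zeta|^2}.\]
Integrating in $\zeta$ over the set $\{\ip g{\tilde\zeta}\le0\}$, which contains a half-space through the origin, we obtain
\[e^{-n}\ge2^{-k-1}e^{-9k}P_0\left(A\cap\{|Y|^2\le2k\}\right).\]
With the Chernoff bound for $|Y|^2$, this gives $P_0(A)\le2e^{-n/2}+(2/e)^{k/2}$. Consequently, by (\ref{eig}),
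\[E_0G_0\le2\sum_{j>k}\sigma_j^2+\left(E\|B\|^4\,P_0(A)\right)^{1/2}\le Cn^{-2H}.\qedhere\]
\end{proof}

Letting $n\to\infty$, we see that probability one is never attained.

\begin{corollary}
No estimator satisfies $P_\theta(G_\theta>0)=1$ for all $\theta\in\mathcal H_H$.
\end{corollary}

When $H>\frac12$, a sufficiently rough drift can conceal the whole noise path.

\begin{theorem}\label{t3}
If $0\le\alpha<H-\frac12$, then $p(\Theta_\alpha)=\pad(\Theta_\alpha)=\frac12$.
\end{theorem}

\begin{proof}
The adapted estimator $X-ae_1$, $a>0$, has a positive gain when $2\sigma_1Z_1>a$. Letting $a\to0$ shows that, for all $H$ and $\Theta$,
\begin{equation}\label{half}
p(\Theta)\ge\pad(\Theta)\ge\tfrac12 .
\end{equation}
Choose $H'\in(\alpha,H-\frac12)$, and let $B'$ be a fBm with parameter $H'$, independent of $B$. For $\lambda>0$, the random drift $\lambda B'$ belongs a.s.\ to $\Theta_\alpha$. The paths of $B$ are H\"older of some order greater than $H'+\frac12$, so $B\in\mathcal H_{H'}$ a.s.\ by (\ref{holder}). Conditioning on $B$, we get for every estimator
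\begin{align*}
\inf_{\theta\in\Theta_\alpha}P_\theta(G_\theta>0)&\le P\big(\ip{g(\lambda B'+B)}B>0\big)\\
&\le P\big(\ip{g(\lambda B')}B>0\big)+E\min\big(1,\|B\|_{\mathcal H_{H'}}/\lambda\big).
\end{align*}
The first term is at most $\frac12$, because $B$ is symmetric and independent of $B'$. The second tends to $0$ as $\lambda\to\infty$.
\end{proof}

The same argument, with $B'$ a standard normal vector, gives the bound $\frac12$ for a normal mean in any finite dimension.

\section{Adapted estimators}

The estimator (\ref{est}) uses the whole path. Our first aim in this section is the following result. It concerns only the probability of a gain, and makes no assertion about the risk.

\begin{theorem}\label{t4}
Let $\alpha\in[0,1]$. Assume that $H\ne\frac12$ and $\alpha\ge H-\frac12$, or that $H=\frac12$ and $\alpha\ge\frac12$. Then $\pad(\Theta_\alpha)=1$.
\end{theorem}

It is enough to modify the first component of $X$, so we take $d=1$ until this theorem is proved. Fix a nonzero function $\Phi\ge0$ in $C_c^\infty(0,1)$ and put $\psi=\Phi''$, normalized so that $\Var\ip B\psi=1$. For $n\ge0$ and $0\le k<2^n$, let
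\[J_{n,k}=[k2^{-n},(k+1)2^{-n}],\quad \psi_{n,k}(t)=2^{n(H+1)}\psi(2^nt-k),\quad x_{n,k}=\ip x{\psi_{n,k}} .\]
By self-similarity and stationarity of the increments, each $B_{n,k}$ is standard normal, and $\rho=E(B_{n,k}B_{n,k+1})$ does not depend on $n$ or $k$. If $H=\frac12$, the variables $B_{n,k}$ with the same $n$ are independent.

\begin{lemma}\label{l1}
If $H\ne\frac12$, then $\rho\ne0$. Moreover, there is a constant $C_0$ such that $\Var\sum a_{n,k}B_{n,k}\le C_0\sum a_{n,k}^2$ for all finite sums.
\end{lemma}

\begin{proof}
Since $\int\psi=0$, four integrations by parts give
\begin{align*}
\rho&=-\frac12\iint(1+t-s)^{2H}\psi(s)\psi(t)\,ds\,dt\\
&=-H(2H-1)(2H-2)(2H-3)\iint(1+t-s)^{2H-4}\Phi(s)\Phi(t)\,ds\,dt,
\end{align*}
and the last integral is positive.

Put $q(u)=|u|^{-H}\hat\psi(u)$, $m_n(u)=\sum_ka_{n,k}e^{-iku}$ and $w(u)=\min(|u|,1/|u|)$. We have $\sum_nw(2^{-n}\omega)\le4$. By (\ref{spec}) and the Cauchy-Schwarz inequality, the variance equals
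\[c_H\int\Big|\sum_n(qm_n)(2^{-n}\omega)\Big|^2\frac{d\omega}{|\omega|}\le4c_H\sum_n\int\frac{|q(u)|^2}{|u|w(u)}|m_n(u)|^2du .\]
Since $\hat\psi(u)=-u^2\hat\Phi(u)$, the last fraction is at most $C/(1+u^2)$. We conclude by the periodicity of $m_n$ and Parseval's identity.
\end{proof}

Let $\gamma=2$ if $H\ne\frac12$, and $\gamma=1$ if $H=\frac12$. For $t\in[\frac12,1]$, define
\[F_t(x)=\sup_n\Big(2^{-\gamma n}\sum_{k:\,J_{n,k}\subset[1/2,t]}x_{n,k}^2\Big)^{1/2}.\]
This quantity is nondecreasing in $t$, satisfies the triangle inequality, and depends only on the restriction of $x$ to $[\frac12,t]$. Under the assumptions of Theorem \ref{t4},
\begin{equation}\label{finite}
F_1(\theta)<\infty\ \text{ for }\theta\in\Theta_\alpha,\qquad F_1(B)<\infty\ \text{ a.s.}
\end{equation}
Indeed, $\sum_k\theta_{n,k}^2\le C_\theta2^{n(1+2H-2\alpha)}$, by the Cauchy-Schwarz inequality if $\alpha=0$ and by $\int\psi=0$ if $\alpha>0$; and $1+2H-2\alpha\le\gamma$. If $\gamma=2$, then $EF_1(B)^2\le\sum2^{-n}$. If $\gamma=1$, then $P(\sum_kB_{n,k}^2>2^{n+1})\le2^{1-n}$ by Chebyshev's inequality, and the Borel-Cantelli lemma applies.

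We first suppose that a bound on the drift is known, and we allow an auxiliary uniform variable $U$ independent of $B$. For $H\ne\frac12$ we exploit the correlation of the increments, as Rogers \cite{Ro} did to produce an arbitrage. For $H=\frac12$ we use a variant of the gambler's doubling strategy.

\begin{lemma}\label{l2}
Let $J=[a,b]\subset[\frac12,1]$ be a dyadic interval, and let $R,\varepsilon>0$. There is a map $g(x,u)$, adapted in $x$, with values supported in $J$ and depending on $x$ only through its restriction to $J$, such that $X-g(X,U)$ has a positive gain with probability at least $1-\varepsilon$ whenever $F_b(\theta)\le R$.
\end{lemma}

\begin{proof}
It suffices to find a map $h$ of this kind and a constant $K$ such that, whenever $F_b(\theta)\le R$, we have $\ip hB\ge1$ and $\|h\|^2\le K$ with probability at least $1-\varepsilon$. By (\ref{gain}), we can then take $g=h/K$.

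\smallskip\noindent\emph{The case $H\ne\frac12$.} Let $|J|=2^{-n_0}$ and
\[h=\frac1\rho\sum_{n=n_0+1}^{n_0+L}2^{-n}\sum_kX_{n,k}\,\psi_{n,k+1},\]
where $k$ runs over the $2^n|J|-1$ indices with $J_{n,k}\cup J_{n,k+1}\subset J$. This map is adapted, since $J_{n,k}$ precedes $J_{n,k+1}$. We have
\[\rho\ip hB=\sum_{n,k}2^{-n}\theta_{n,k}B_{n,k+1}+\sum_{n,k}2^{-n}B_{n,k}B_{n,k+1},\]
so $E\ip hB\ge L|J|/2$. By Lemma \ref{l1}, the first sum has variance at most $C_0LR^2$. The second is a quadratic form in a centred Gaussian vector whose covariance matrix has norm at most $C_0$. Its variance is therefore at most $2C_0^2\sum_{n,k}4^{-n}\le2C_0^2$. By Chebyshev's inequality, we can fix $L$ so that $P(\ip hB<1)\le\varepsilon/2$. For this $L$, $E\|h\|^2$ is bounded on $\{F_b(\theta)\le R\}$, and Markov's inequality provides $K$.

\smallskip\noindent\emph{The case $H=\frac12$.} Let $A$ and $r$ be powers of $2$, with $e^{-A}\le\varepsilon/4$ and $r$ to be chosen. Put $\ell=A2^r$, and define $n$ by $2^n|J|=\ell r$. Group the intervals $J_{n,k}\subset J$ into $\ell$ consecutive blocks of $r$ intervals. Let $\psi^i_1,\dots,\psi^i_r$ be the functions $\psi_{n,k}$ of block $i$, and let $y^i=\vartheta^i+z^i\in\mathbb R^r$ be the corresponding coefficients of $X=\theta+B$. Then $\sum_i|\vartheta^i|^2\le R^2\ell r/|J|$.

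Use $U$ to draw independent uniform vectors $s^1,\dots,s^\ell\in\{-1,1\}^r$. Let $\tau$ be the first $i$ such that $s^i=\operatorname{sign}(y^i)$ in every coordinate, with $\tau=\infty$ if there is none. For a constant $\lambda\ge1$, put
\[h=\sum_{i\le\min(\tau,\ell)}\lambda^i\sum_{j=1}^rs^i_j\psi^i_j .\]
This map is bounded. It is adapted, because the event $\{i\le\tau\}$ is decided before block $i$.

The conditional law of $\tau$ given $X$ does not depend on $X$. So $\tau$ is independent of $X$, with $P(\tau=i)\le2^{-r}$ and $P(\tau=\infty)\le e^{-A}\le\varepsilon/4$. With $\Lambda=4AR^2/(\varepsilon|J|)$, which does not depend on $r$, Markov's inequality gives
\[P\left(\tau<\infty,\ |\vartheta^\tau|^2>\Lambda r\right)\le\varepsilon/4 .\]
If $|\vartheta^i|^2\le\Lambda r$, then $S_i=\sum_j\operatorname{sign}(y^i_j)z^i_j$ has variance at most $r$ and, by Jensen's inequality,
\[ES_i=2\sum_j\varphi(\vartheta^i_j)\ge2r\varphi(\sqrt\Lambda).\]
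Fix $r$ so large that $P(S_i<2)\le\varepsilon/4$ for every such $i$. Then fix $\lambda$ so that $P(\sum_{i,j}|z^i_j|>\lambda)\le\varepsilon/4$. With probability at least $1-\varepsilon$, we have $\tau<\infty$, $S_\tau\ge2$ and $\sum_{i,j}|z^i_j|\le\lambda$. In that case
\[\ip hB\ge\lambda^\tau S_\tau-\lambda^{\tau-1}\sum_{i,j}|z^i_j|\ge\lambda^\tau\ge1 .\qedhere\]
\end{proof}

To remove the bound $R$, we must guess from the past how large the drift is about to be. We do so by acting at a randomly chosen time. This is the ``fireworks'' argument of G\'acs, described in \cite{RS}.

\begin{proof}[Proof of Theorem \ref{t4}]
Let $\varepsilon<1$ be a power of $\frac12$. By (\ref{finite}), there is $c>0$ with $P(F_1(B)>c)\le\varepsilon$. For each $m\ge1$, divide $[1-2^{-m},1-2^{-m-1}]$ into $2^m/\varepsilon$ equal dyadic intervals, and choose one of them, $[a_m,b_m]$, uniformly at random. Let $g_m$ be given by Lemma \ref{l2} for this interval, with $R=m+c$ and error probability $\varepsilon2^{-m}$. All the independent auxiliary variables involved can be obtained from the digits of one uniform variable $U$.

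Let $m^*$ be the first $m$ with $F_{a_m}(X)\le m$. Put $g=g_{m^*}$, and $g=0$ if there is no such $m$. For fixed $U$ this map is adapted, because the event $\{m^*=m\}$ is decided at time $a_m$.

Let $\theta\in\Theta_\alpha$. By (\ref{finite}), $m^*$ is a.s.\ finite. If the gain is not positive, the triangle inequality shows that one of the following events occurs:
\begin{enumerate}
\item[i)] $F_1(B)>c$;
\item[ii)] for some $m$, $F_{a_m}(X)\le m<F_{b_m}(X)$;
\item[iii)] for some $m$, $F_{b_m}(\theta)\le m+c$ and the gain of $X-g_m$ is not positive.
\end{enumerate}
Given $X$ and $m$, at most one of the $2^m/\varepsilon$ candidate intervals satisfies ii), since $F_t(X)$ is monotone in $t$. So ii) has probability at most $\sum_m\varepsilon2^{-m}=\varepsilon$. The same holds for iii), by Lemma \ref{l2}. The probability of failure is thus at most $3\varepsilon$.

It remains to extract $U$ from the observation. Take a nonzero $\chi\in C_c^\infty(0,\frac12)$, and let $B^+$ be the restriction of $B$ to $[\frac12,1]$. Given $B^+$, the variable $\ip B\chi$ is Gaussian with a deterministic variance. This variance is positive. Otherwise $\ip B\chi=f(B^+)$ a.s.\ for some Borel function $f$, and the equivalence of $P_\chi$ and $P_0$ would also give $\ip B\chi+\|\chi\|^2=f(B^+)$ a.s.

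Normalize $\chi$ so that this variance is $1$, and replace $U$ by the fractional part of $\ip X\chi$. Its conditional density given $B^+$ is at most $\sup_u\sum_{k\in\mathbb Z}\varphi(u+k)\le2$. For fixed $\theta$, failure depends only on $(U,B^+)$, so its probability is now at most $6\varepsilon$. Since $g$ vanishes on $[0,\frac12]$, the resulting nonrandomized estimator is adapted.
\end{proof}

We return to arbitrary $d$, and show that the condition $\alpha\ge\frac12$ is necessary for Brownian motion. Let $W$ be a standard $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. The next lemma shows that any amount of fractional integration defeats all doubling strategies.

\begin{lemma}\label{l3}
Let $0<\beta<\frac12$ and $\varepsilon>0$. There is a constant $K$ such that, for every continuous $(\mathcal F_t)$-adapted process $f$ with values in $\mathbb R^d$,
\[P\left(\Big|\int_0^1I^\beta f\cdot dW\Big|>K\|f\|\right)\le\varepsilon .\]
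\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $\tau_j=1\wedge\inf\{t:\int_0^t|f_s|^2ds\ge4^j\}$. For $n\ge1$, let $f^{j,n}$ be the product of $f$ and the indicator of
\[(\tau_j+2^{-n},\tau_j+2^{1-n}]\cap(\tau_j,\tau_{j+1}].\]
These intervals are disjoint, and $f=\sum_{j,n}f^{j,n}$ in $L^2$ for every path. Hence the integrals $\xi_{j,n}=\int_0^1I^\beta f^{j,n}\cdot dW$ add up, in probability, to $\int_0^1I^\beta f\cdot dW$.

Since $\|f^{j,n}\|\le2^{j+1}$, (\ref{HL}) gives $\|I^\beta f^{j,n}\|\le C_\beta2^{j+1-n\beta}$. The adapted process $I^\beta f^{j,n}$ vanishes up to the stopping time $\tau_j+2^{-n}$. It vanishes identically outside the event
\[E_{j,n}=\{\tau_j+2^{-n}<\tau_{j+1}\}\in\mathcal F_{\tau_j+2^{-n}} .\]
The exponential martingale inequality, applied conditionally on $\mathcal F_{\tau_j+2^{-n}}$, yields for $y>0$
\[P\left(|\xi_{j,n}|>y\sqrt n\,C_\beta2^{j+1-n\beta}\right)\le2e^{-ny^2/2}P(E_{j,n}).\]
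For each $n$, at most $2^n$ of the events $E_{j,n}$ occur, so $\sum_jP(E_{j,n})\le2^n$. The sum of the above probabilities is thus at most $2\sum_{n\ge1}(2e^{-y^2/2})^n$, which is less than $\varepsilon$ for large $y$. Only the indices $j$ with $2^j\le\|f\|$ contribute. So, with probability at least $1-\varepsilon$,
\[\sum_{j,n}|\xi_{j,n}|\le4yC_\beta\|f\|\sum_{n\ge1}\sqrt n\,2^{-n\beta}.\qedhere\]
\end{proof}

\begin{theorem}\label{t5}
If $H=\frac12$ and $0\le\alpha<\frac12$, then $\pad(\Theta_\alpha)=\frac12$.
\end{theorem}

\begin{proof}
By (\ref{half}), only the upper bound is needed. We first construct a random drift. Fix $\beta\in(0,\frac12-\alpha)$ and $\eta>0$ with $\eta C_\beta\le\frac12$. By (\ref{HL}), the operator $Q=(\mathrm{Id}-\eta^2(I^\beta)^*I^\beta)^{1/2}$ is well defined, and $\|Qu\|^2\ge\frac34\|u\|^2$. Let $W'$ be an independent copy of $W$, and take continuous versions of
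\[A_t=\eta\int_0^1I^\beta1_{[0,t]}\,dW,\qquad B_t=A_t+\int_0^1Q1_{[0,t]}\,dW',\]
\[X_t=\frac1{\eta\,\Gamma(1-\beta)}\int_0^t(t-s)^{-\beta}dW_s .\]
By the choice of $Q$, the process $B$ is a standard Brownian motion. Moreover
\[E(X^i_tB^i_s)=(I^{1-\beta}I^\beta1_{[0,s]})(t)=s\wedge t .\]
Hence the Gaussian process $\theta=X-B$ is independent of $B$. Since $E|\theta_t-\theta_s|^2\le C_\eta|t-s|^{1-2\beta}$, it belongs a.s.\ to $\Theta_\alpha$. So, for any adapted estimator $X-g(X)$,
\begin{equation}\label{bayes}
\inf_{\theta\in\Theta_\alpha}P_\theta(G_\theta>0)\le P\big(\ip gB>0\big).
\end{equation}

Put $f_0=0$ and $f_t=t^{-1}\int_0^tsg_s\,ds$. This process is continuous and $(\mathcal F_t)$-adapted. We have $g_t=f'_t+f_t/t$, and both terms belong to $L^2$ by Hardy's inequality. With $\bar g_s=\int_s^1g_t\,dt$,
\[v^2:=\|\bar g\|^2=\iint(s\wedge t)\,g_s\cdot g_t\,ds\,dt=2\int_0^1(tf_t)'\cdot f_t\,dt=|f_1|^2+\|f\|^2 .\]
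Given $W$, the variable $\ip gB$ is Gaussian with mean $\ip gA$ and variance $\|Q\bar g\|^2\ge\frac34v^2$. If $v=0$, then $g=0$. If $v>0$, then
\begin{equation}\label{cond}
P\big(\ip gB>0\mid W\big)\le\tfrac12+|\ip gA|/v .
\end{equation}

We now bound $\ip gA$. Integration by parts gives
\[A_1-A_t=\frac\eta{\Gamma(\beta)}\int_t^1(u-t)^{\beta-1}(W_1-W_u)\,du .\]
The adapted process $I^\beta f$ vanishes at $0$ and is absolutely continuous, with derivative $I^\beta f'$. By Fubini's theorem and another integration by parts,
\[\int_0^1f'_t\cdot(A_1-A_t)\,dt=\eta\int_0^1I^\beta f'(u)\cdot(W_1-W_u)\,du=\eta\int_0^1I^\beta f\cdot dW .\]
Consequently,
\[\ip gA=f_1\cdot A_1+\int_0^1f_t\cdot\frac{A_t}t\,dt-\eta\int_0^1I^\beta f\cdot dW .\]
The sum of the first two terms is at most $\Xi v$ in absolute value, where
\[\Xi^2=|A_1|^2+\int_0^1\frac{|A_t|^2}{t^2}\,dt .\]
By (\ref{HL}), $E|A_t|^2\le dC_\beta^2\eta^2t^{1+2\beta}$, so $E\Xi\le C\eta$ with $C=C(\beta,d)$. By Lemma \ref{l3}, the third term is at most $\eta Kv$ in absolute value with probability at least $1-\varepsilon$, where $K$ does not depend on $\eta$. From (\ref{bayes}) and (\ref{cond}),
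\[\inf_{\theta\in\Theta_\alpha}P_\theta(G_\theta>0)\le\tfrac12+\varepsilon+(C+K)\eta .\]
It remains to let $\eta\to0$, and then $\varepsilon\to0$.
\end{proof}

Theorems \ref{t1}, \ref{t3}, \ref{t4} and \ref{t5} together give the classification announced in the introduction.

\begin{corollary}
Let $d\ge1$, $H\in(0,1)$ and $\alpha\in[0,1]$. Each of $p(\Theta_\alpha)$ and $\pad(\Theta_\alpha)$ equals $\frac12$ or $1$. The first equals $1$ if and only if $\alpha\ge H-\frac12$. The two differ if and only if $H=\frac12$ and $\alpha<\frac12$. In particular, since $M\subset\Theta_{1/2}$, we have $\pad(M)=1$ for every $H$.
\end{corollary}

\end{document}
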